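# Learning the Drift in Hierarchical Sign-Based Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**—In hierarchical federated learning (HFL), devices take many steps with an edge server between costly cloud rounds. Kazemi et al. showed that a gradient correction, held constant during each round, removes the heterogeneity bias of sign-based HFL. Their guarantee needs order $\epsilon^{-2}$ cloud rounds to reach $\ell_1$ gradient norm $\epsilon$, a full-precision upload in every round, and IID data within clusters. We let an edge server learn how the correction should vary along its path, using an arbitrary, possibly nonlinear, class of drift models. We prove that $O(1+\inf_{\alpha>0}[\mathrm{fat}_\alpha+(\alpha+\delta)\Delta/\epsilon^2])$ cloud rounds suffice. Here $\mathrm{fat}_\alpha$ is the sequential fat-shattering dimension of the class, $\delta$ is its approximation error, and $\Delta$ is the initial objective gap. The trivial class recovers the earlier bound up to constants. When $\delta=0$, parametric classes need only $O(\log(1/\epsilon))$ rounds, and every class of finite dimension at all scales needs $o(\epsilon^{-2})$. Data may differ arbitrarily within clusters, and after one initial upload each device sends one bit per coordinate per step. Lower bounds for all randomized protocols show that, for every growth rate of the dimension, the round count is worst-case optimal up to one logarithmic factor.

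**Index Terms**—Hierarchical federated learning, SignSGD, drift correction, online learning, lower bounds.

## I. Introduction

Federated learning (FL) trains a shared model on data that stay on the devices. In its hierarchical form, each device talks to a nearby edge server, and the edge servers synchronize through a cloud. Two resources are then scarce: bits on the device uplink, and cloud rounds. Sign-based updates [2] save the first, and local steps are meant to save the second. During local steps, however, each edge model drifts toward the objective of its own cluster.

Kazemi, Azimi-Abarghouyi, Fodor, and Fischione [1] counter this drift with $\mathtt{DC\text{-}HierSignSGD}$, which adds a cloud-supplied vector to each gradient before taking the sign. With $T_G$ global rounds, $T_E$ local steps per round, step-size $\mu$, and batch-size $B$, their main result [1, Theorems 2 and 3] bounds the average $\ell_1$ gradient norm by

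$$
\frac{\Delta}{\mu T_GT_E}+2(1-\rho)\zeta+\frac{2\sigma d}{\sqrt B}+\Big(\frac{(3+8\rho)T_E}{2}-1\Big)L\mu. \tag{1}
$$

Here $\rho$ is the correction strength, $\zeta$ the inter-cluster gradient dissimilarity, $L$ the smoothness constant, $\sigma^2$ the coordinate variance, and $d$ the dimension.

The first and last terms of (1) sum to at least $\sqrt{2L\Delta/T_G}$, whatever $T_E$ is. The guarantee therefore gives local steps no power to save cloud rounds. The reason is that a constant correction becomes inaccurate as soon as the model moves.

Yet every cloud round reveals something about the drift as a function of the model. How many rounds are needed if the edge server learns this function while it optimizes? This paper answers the question in terms of a standard dimension from online learning.

### A. Related Literature

Majority voting over heterogeneous devices is biased [3], [4]. Jiang, Li, and Zhang [4] remove the bias by tracking the global gradient at the server. They obtain variance-reduced rates under mean-squared smoothness, but synchronize globally at every step. Lower bounds for SignSGD in the $\ell_1$ criterion are studied in [5].

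Constant corrections are used in SCAFFOLD [6] and, for HFL, in [7]. If local and global Hessians differ by at most $\delta$, corrected full-precision methods need order $\delta\Delta/\epsilon^2$ rounds in Euclidean geometry, apart from noise terms [8]–[10]. See [11] for a recent analysis of SCAFFOLD under this assumption. This order is optimal for zero-respecting methods when only similarity is known [9]. The closest work to ours is [10], which corrects a fixed auxiliary function. These results improve the coefficient of $\epsilon^{-2}$, whereas learning the auxiliary function changes the exponent.

Several of our tools are borrowed. Feeding rejected steps to an online learner appears in quasi-Newton methods [12]. Our voters adapt Littlestone's standard optimal algorithm [13] and its real-valued form [14]. They are combined by weighted majority [15], with a splitting rule in the spirit of Auer and Long [16]. The uplink compresses differences, as in [17], and its analysis uses an exponential drift argument [18]. The lower bounds combine chain functions [19], an odd–even split between machines [20], and a probabilistic oracle [21], [22].

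### B. Contributions

- We propose $\mathtt{LD\text{-}HierSignSGD}$ (learned drift). It needs no recurring full-precision upload and allows arbitrary intra-cluster heterogeneity, a case left open in [1, Remark 3].
- We replace the drift term $L\mu T_E$ of (1) by $(\alpha+\delta)\mu T_E$, for any scale $\alpha$ at which the dimension of the class is at most a constant fraction of $T_G$. The class need not be linear, convex, or finite. To our knowledge, no such bound was known even with full-precision communication.
- We prove lower bounds that match the number of local steps up to a constant and the number of cloud rounds up to a logarithm. For protocols that save cloud rounds, they also match the number of samples up to a logarithm.

*Notation:* Bold letters denote vectors, $[\mathbf a]_i$ is an entry, and $\operatorname{sgn}$ acts entrywise with $\operatorname{sgn}(0)=1$. For differentiable $g$, we write

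$$
\operatorname{Lip}(\nabla g)=\sup_{\mathbf v\ne\mathbf w}\frac{\|\nabla g(\mathbf v)-\nabla g(\mathbf w)\|_1}{\|\mathbf v-\mathbf w\|_\infty}.
$$

## II. Hierarchical Edge–Cloud FL with Drift Models

There are $Q$ edge servers, and edge $q$ serves a set $\mathcal V^q$ of at most $M$ devices. Device $k\in\mathcal V^q$ has dataset $\mathcal D_{qk}$ and loss $f_{qk}:\mathbb R^d\to\mathbb R$. With $D_q=\sum_k|\mathcal D_{qk}|$ and $N=\sum_qD_q$, the edge and global objectives are

$$
\mathcal F_q=\sum_{k\in\mathcal V^q}\frac{|\mathcal D_{qk}|}{D_q}f_{qk},\qquad \mathcal F=\sum_{q=1}^Q\frac{D_q}{N}\mathcal F_q .
$$

In a local step, each device evaluates at most one mini-batch gradient and communicates with its edge. A global round consists of $T_E$ local steps and one exchange through the cloud. As in [1], the backhaul has high capacity.

We fix any one cluster as the *lead* and denote its device losses by $f_k$. A *drift model* is a pair $\theta=(\boldsymbol\lambda,\phi)$, where $\|\boldsymbol\lambda\|_1\le1$ and $\phi$ is a differentiable function known to the lead edge. It expresses the guess that $\mathcal F$ equals $\sum_k\lambda_kf_k+\phi$ up to an affine function. Its *residual* is

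$$
\delta(\theta)=\operatorname{Lip}\Big(\nabla\Big(\mathcal F-\sum_k\lambda_kf_k-\phi\Big)\Big).
$$

The constant correction of [1] corresponds to the *trivial model*, with $\lambda_k=|\mathcal D_{qk}|/D_q$ and $\phi=0$.

A *test* is a tuple $z=(\mathbf w,\mathbf v,\mathbf u,\boldsymbol\gamma)$ with $\mathbf v\ne\mathbf w$, $\|\mathbf u\|_\infty\le1$, and $\|\boldsymbol\gamma\|_\infty\le L$. The value of a model on this test is

$$
\theta(z)=\langle\boldsymbol\lambda,\boldsymbol\gamma\rangle+\frac{\langle\mathbf u,\nabla\phi(\mathbf v)-\nabla\phi(\mathbf w)\rangle}{\|\mathbf v-\mathbf w\|_\infty}.
$$

This is the normalized gradient change in direction $\mathbf u$ that $\theta$ predicts when the devices show changes $\gamma_k$.

For $\alpha>0$, the *sequential fat-shattering dimension* [14] of a set $V$ of models is defined recursively. The empty set has dimension $-1$, and every other set has dimension at least $0$. For $n\ge0$, we have $\mathrm{fat}_\alpha(V)\ge n+1$ exactly when, for some test $z$ and real $s$, both

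$$
\{\theta\in V:\theta(z)\ge s+\alpha/2\}\quad\text{and}\quad\{\theta\in V:\theta(z)\le s-\alpha/2\}
$$

have dimension at least $n$. The dimension is monotone under inclusion, and it does not depend on the device losses.

## III. The $\mathtt{LD\text{-}HierSignSGD}$ Algorithm

The lead edge proposes a path by a majority vote among sets of drift models, and the other clusters audit the path. An accepted path lowers the objective. A rejected path lowers the dimension of many voters.

### A. Pseudocode

The inputs are a nonempty class $\Theta$ of models and a scale $\alpha$ with $\mathrm{fat}_\alpha(\Theta)<\infty$. We assume $d\ge5$ and set

$$
\omega=L\mu+\frac{\sigma d}{\sqrt B},\qquad J=\lfloor d/5\rfloor,\qquad \eta=\frac{16\omega}{J}.
$$

**1) Reports.** Each device shares a *tracker* $\mathbf h_{qk}$ with its edge. To *report at* $\mathbf v$, the device draws a mini-batch gradient $\hat{\mathbf g}$ at $\mathbf v$. It then repeats the following at most $J$ times: pick a coordinate with $|[\hat{\mathbf g}-\mathbf h_{qk}]_i|\ge\eta$, and add $\eta\operatorname{sgn}([\hat{\mathbf g}-\mathbf h_{qk}]_i)$ to $[\mathbf h_{qk}]_i$. It stops early only if no such coordinate exists.

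The device transmits the total change, which is $\eta$ times an integer vector of $\ell_1$ norm at most $J$. The number of such vectors is at most

$$
9^J\sum_{\mathbf n\in\mathbb Z^d}9^{-\|\mathbf n\|_1}=9^J(5/4)^d<2^d .
$$

A report therefore takes $d$ bits, the same as a sign vector.

**2) Forecasts.** Consider a path $\mathbf v^0,\mathbf v^1,\dots$, and let $\mathbf h_{qk}^\tau$ be a tracker after the report at $\mathbf v^\tau$. The network's estimate of $\nabla\mathcal F(\mathbf v^\tau)$ is

$$
\mathbf c^\tau=\sum_{q,k}\frac{|\mathcal D_{qk}|}{N}\mathbf h_{qk}^\tau .
$$

While it builds the path, the lead edge knows $\mathbf c^0$ and its own trackers $\mathbf h_k^\tau$. Let $\mathbf a_k^\tau$ be $\mathbf h_k^\tau-\mathbf h_k^0$, scaled down if necessary to have $\ell_1$ norm $L\|\mathbf v^\tau-\mathbf v^0\|_\infty$. The *forecast* of model $\theta$ is

$$
\mathbf p_\theta^\tau=\mathbf c^0+\sum_k\lambda_k\mathbf a_k^\tau+\nabla\phi(\mathbf v^\tau)-\nabla\phi(\mathbf v^0). \tag{2}
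$$

**3) Voters.** The lead edge keeps a list of *voters* $(V,W)$, where $\emptyset\ne V\subseteq\Theta$ and $W>0$ is a weight. The *power* of a voter is $W2^{\mathrm{fat}_\alpha(V)}$. Define

$$
V^\tau[\mathbf y]=\{\theta\in V:\|\mathbf p_\theta^\tau-\mathbf y\|_1\le\|\mathbf y\|_1/64\}.
$$

A vector $\mathbf y$ is *plausible* for $V$ at step $\tau$ if

$$
\|\mathbf y\|_1\ge64\alpha\mu T_E\quad\text{and}\quad\mathrm{fat}_\alpha(V^\tau[\mathbf y])=\mathrm{fat}_\alpha(V).
$$

The vote $\mathbf s_V^\tau$ is the sign of a plausible vector, chosen by any fixed rule. If there is none, the vote is the all-ones vector.

**Algorithm 1: $\mathtt{LD\text{-}HierSignSGD}$**

In the first global round, each device initializes its tracker by uploading one mini-batch gradient at $\mathbf w^{(0)}$. The only initial voter is $(\Theta,1)$. Let $R=\lfloor(T_G-1)/3\rfloor$. Each epoch $t=0,\dots,R-1$ starts from $\mathbf v^0=\mathbf w^{(t)}$, with the current trackers as $\mathbf h_{qk}^0$, and takes three global rounds.

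1. **Propose.** For $\tau=0,\dots,T_E-1$, the lead edge broadcasts the majority vote
$$
\mathbf s^\tau=\operatorname{sgn}\Big(\sum_{(V,W)}W2^{\mathrm{fat}_\alpha(V)}\mathbf s_V^\tau\Big),
$$
and its devices report at $\mathbf v^{\tau+1}=\mathbf v^\tau-\mu\mathbf s^\tau$.

2. **Audit.** All other devices receive the same signs and report at $\mathbf v^1,\dots,\mathbf v^{T_E}$. The cloud computes
$$
G_t=\frac1{T_E}\sum_{\tau=0}^{T_E-1}\|\mathbf c^\tau\|_1,\qquad P_t=\frac1{T_E}\sum_{\tau=0}^{T_E-1}\langle\mathbf c^\tau,\mathbf s^\tau\rangle .
$$
It accepts if $P_t\ge G_t/2$ and rejects otherwise.

3. **Settle.** On acceptance, $\mathbf w^{(t+1)}=\mathbf v^{T_E}$, and every device reports $T_E$ more times at this point. On rejection, $\mathbf w^{(t+1)}=\mathbf v^0$, and every device reports at $\mathbf v^{T_E-1},\dots,\mathbf v^0$. In this case $G_t>0$, and we put $\nu_\tau=\|\mathbf c^\tau\|_1/(T_EG_t)$. Each voter $(V,W)$ is then replaced by
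$$
(V,\,W/2)\quad\text{and}\quad(V^\tau[\mathbf c^\tau],\,W\nu_\tau/2),\quad 0\le\tau<T_E .
$$
Voters with an empty set or zero weight are deleted.

The cloud finally selects the $\lceil R/256\rceil$ epochs with the smallest $G_t$. The output $\hat{\mathbf w}$ is uniform among their iterates $\mathbf v^0,\dots,\mathbf v^{T_E-1}$.

### B. Convergence Analysis

We use the following assumptions.

- **A1) Bounded gap:** $\mathcal F(\mathbf w^{(0)})-\inf\mathcal F\le\Delta$.
- **A2) Smoothness:** $\operatorname{Lip}(\nabla f_{qk})\le L$ for every device.
- **A3) Bounded variance:** Each sample gives an unbiased estimate of $\nabla f_{qk}$ with variance at most $\sigma^2$ in every coordinate. A mini-batch averages $B$ fresh independent samples.

In the setting analyzed in [1], every device of cluster $q$ samples the gradient of $\mathcal F_q$, and these assumptions coincide with A1–A3 there. We need no bound on gradient dissimilarity at either layer.

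**Theorem 1.** *Assume A1–A3, and let $\delta=\inf_{\theta\in\Theta}\delta(\theta)$. If $T_G\ge4+768\,\mathrm{fat}_\alpha(\Theta)$, then for all $\mu>0$ and $T_E,B\ge1$, Algorithm 1 satisfies*

$$
\mathbb E\|\nabla\mathcal F(\hat{\mathbf w})\|_1\le C\Big(\frac{\Delta}{\mu T_GT_E}+\frac{\sigma d}{\sqrt B}+L\mu+(\alpha+\delta)\mu T_E\Big), \tag{3}
$$

*where $C$ is an absolute constant.*

*Proof:* See Appendix A.

*Remark 1:* The class containing only the trivial model has dimension $0$ and $\delta\le2L$. With $\alpha=L$, bound (3) is then at most a constant times (1), for every $\rho$. Thus no extra structure is needed to recover the rate of [1], now without recurring full-precision uploads or IID clusters.

For a target accuracy $\epsilon\le\sqrt{L\Delta}$ and a function $h$ of the scale, define

$$
K=\frac{L\Delta}{\epsilon^2},\qquad T^\star(h)=\min\Big\{K,\ 1+\inf_{\alpha>0}\Big[h(\alpha)+\frac{(\alpha+\delta)\Delta}{\epsilon^2}\Big]\Big\}.
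$$

**Corollary 1.** *Suppose that $\mathrm{fat}_\alpha(\Theta)\le h(\alpha)$ for all $\alpha$. Then Algorithm 1, run with $\Theta$ or with the trivial class, attains $\mathbb E\|\nabla\mathcal F(\hat{\mathbf w})\|_1\le\epsilon$ with*

$$
T_G=O(T^\star(h)),\qquad T_GT_E=O(K),\qquad B=O(1+\sigma^2d^2/\epsilon^2).
$$

*Proof:* See Appendix B.

Bound (1) requires the same orders of steps and batch-size, but $\Omega(K)$ cloud rounds. The saving in rounds therefore costs only constant factors in samples, uplink bits, and total backhaul traffic.

## IV. Choosing the Drift Models

**Corollary 2.** *The number of cloud rounds in Corollary 1 can be bounded as follows.*

1. *For the trivial class, $T_G=O(1+\delta\Delta/\epsilon^2)$, where $\delta=\operatorname{Lip}(\nabla(\mathcal F-\mathcal F_q))$ for the lead cluster $q$.*

2. *Let the models be indexed by $\boldsymbol\vartheta\in[0,1]^r$. Suppose that, for some $A\ge1$, any two of them satisfy*
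$$
L\|\boldsymbol\lambda-\boldsymbol\lambda'\|_1+\operatorname{Lip}(\nabla(\phi-\phi'))\le AL\|\boldsymbol\vartheta-\boldsymbol\vartheta'\|_\infty .
$$
*Then $T_G=O(r\log(2AK)+\delta\Delta/\epsilon^2)$.*

3. *Let every device loss be a mixture of $r$ unknown base losses. Suppose that the global mixing vector lies in the convex hull of the lead devices' mixing vectors. Then $T_G=O(r\log(2MK))$, and no mixing vector needs to be known.*

4. *If $\delta=0$ and $\mathrm{fat}_\alpha(\Theta)=O((L/\alpha)^p)$ for some $p>0$, then $T_G=O(K^{p/(p+1)})$. If $\delta=0$ and the dimension is finite at every scale, then $T_G=o(\epsilon^{-2})$.*

*Proof:* See Appendix B.

Part 1 gives the round count of the similarity-based methods [8]–[10] in the geometry of sign updates, with $d$-bit reports. Parts 2–4 go below it when the class fits the drift. Part 2 allows nonlinear dependence on unknown quantities such as sensor gains. Part 3 covers the latent-mixture model of [23], which includes idealized label skew. There the Hessian dissimilarity can be of order $L$, so the earlier guarantees require order $K$ rounds, while ours is logarithmic in $K$.

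*Remark 2:* Theorem 1 does not bound the computation at the lead edge, which can be very large for a general class. For finite $\Theta$, one may instead start with all singletons as voters of weight one, each voting $\operatorname{sgn}(\mathbf p_\theta^\tau)$. The proof then applies with $\log_2|\Theta|$ in place of $\mathrm{fat}_\alpha(\Theta)$. After equal voters are merged, each step needs $|\Theta|$ forecasts.

Two further differences from [1] should be noted. Our constants are much larger, and our guarantee concerns a selected iterate rather than the average over all cloud iterates.

## V. Limits of Drift Correction

We now consider arbitrary randomized protocols with unlimited computation and message sizes. In each local step, every device queries one point and receives $B$ stochastic gradients. The point may depend on all earlier observations in its cluster, and on all observations in the network from earlier rounds. The output may depend on everything.

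**Theorem 2.** *Fix $Q\ge2$, positive integers $M,T_G,T_E,B$, and numbers $L,\Delta,\bar\sigma>0$ and $\delta\in[0,2L]$. Let $h\ge0$ be nonincreasing, and put $b=\lceil32\ln(32QMT_G^2T_E^2)\rceil$. Let $\mathcal E$ be any of the following quantities:*

- *(a) $\sqrt{L\Delta/(T_GT_E)}$;*
- *(b) $\sqrt{\delta\Delta/T_G}$;*
- *(c) $\sqrt{\alpha\Delta/T_G}$, for any $\alpha\in(0,L]$ with $h(\alpha)\ge2bT_G$;*
- *(d) $\min\big\{\sqrt{L\Delta/(T_G\ln Q)},\ \big(L\Delta\bar\sigma^2/(bBT_GT_E)\big)^{1/4}\big\}$.*

*Then there are a dimension $d=O((bT_GT_E)^2)$, classes $\Theta_1,\dots,\Theta_Q$ with dimension at most $h$ at every scale, and a distribution over problems with the following properties. Each problem satisfies A1–A3 with $\sigma d=\bar\sigma$. Each cluster $q$ has a model in $\Theta_q$ with residual at most $\delta$. Every protocol, even one that knows the classes, has*

$$
\mathbb E\|\nabla\mathcal F(\hat{\mathbf w})\|_1\ge c\,\mathcal E
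$$

*for an absolute constant $c>0$.*

*Proof:* See Appendix C.

Suppose that a protocol guarantees accuracy $\epsilon$ on all such problems. The theorem has three consequences.

- **Cloud rounds.** Put $\alpha_1=4\epsilon^2T_G/(c^2\Delta)$. If $\alpha_1>L$, then $T_G=\Omega(K)$. Otherwise (c) forces $h(\alpha_1)<2bT_G$, and (b) forces $\delta\Delta/\epsilon^2\le T_G/c^2$. In both cases, $T_G=\Omega(T^\star(h)/b)$.
- **Local steps.** By (a), $T_GT_E=\Omega(K)$.
- **Samples.** By (d), either $T_G=\Omega(K/\ln Q)$ or $BT_GT_E=\Omega(K\sigma^2d^2/(b\epsilon^2))$. Hence, in the worst case, a protocol that uses far fewer rounds than [1] cannot also gain a linear speedup from the number of devices.

*Remark 3:* Part (b) with $\delta=2L$ shows that $T_G^{-1/2}$ cannot be improved under A1–A3 alone, so a faster rate must depend on the structure of the drift. Part (c) concerns the worst class with a given $h$. A particular class may be easier.

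## VI. Conclusion

We showed that the smoothness constant in the drift term of sign-based HFL can be replaced by the accuracy to which the drift can be learned in $T_G$ rounds. The resulting round count ranges from logarithmic to $\epsilon^{-2}$, and it is worst-case optimal up to a logarithm throughout this range. The results are theoretical, and we report no experiments. Closing the logarithmic gap and finding efficient voters for large classes remain open.

## Appendix A: Proof of Theorem 1

**Lemma 1.** *For every device and every fixed $i\ge0$, let $e_i$ be the $\ell_1$ distance between its tracker after $i$ reports and its true gradient at the point of the latest report (at $\mathbf w^{(0)}$ if $i=0$). Then $\mathbb Ee_i\le170\omega$.*

*Proof:* Consecutive report points are within $\mu$ in $\ell_\infty$, so the true gradient moves by at most $\omega$ in $\ell_1$. Each point is fixed before its mini-batch is drawn. By A3 and Cauchy–Schwarz, the $\ell_1$ norm of the mini-batch noise has conditional second moment at most $\omega^2$. Hence $\mathbb Ee_0\le\omega$, and the noise exceeds $4\omega$ with conditional probability at most $1/16$.

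A report moves the tracker by at most $J\eta=16\omega$, so always $e_i\le e_{i-1}+17\omega$.

Each elementary move reduces $\|\hat{\mathbf g}-\mathbf h\|_1$ by exactly $\eta$. If the report stops early, this distance is at most $d\eta\le144\omega$, because $d\le9J$. When the noise is at most $4\omega$, the distance starts at no more than $e_{i-1}+5\omega$. In that case,

$$
e_i\le\max\{148\omega,\ e_{i-1}-7\omega\}.
$$

Let $Y_i=2^{(e_i-e_0-148\omega)/(7\omega)}$. Since $2^{17/7}<6$,

$$
\mathbb E[Y_i\mid\text{past}]\le1+\tfrac12Y_{i-1}+\tfrac6{16}Y_{i-1}=1+\tfrac78Y_{i-1}.
$$

As $Y_0\le1$, induction gives $\mathbb EY_i\le8$. Jensen's inequality yields $\mathbb Ee_i\le\omega+148\omega+21\omega$. ∎

Fix any $\theta^*\in\Theta$. For epoch $t$, define

$$
E_t=\frac1{T_E}\sum_{\tau=0}^{T_E-1}\|\mathbf c^\tau-\nabla\mathcal F(\mathbf v^\tau)\|_1,\qquad X_t=\frac1{T_E}\sum_{\tau=0}^{T_E-1}\|\mathbf p_{\theta^*}^\tau-\mathbf c^\tau\|_1 .
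$$

Every device makes exactly $2T_E$ reports per epoch. The report indices are therefore deterministic, and Lemma 1 applies to each $\mathbf h_{qk}^\tau$.

The vector $\mathbf a_k^\tau$ is a nearest point to $\mathbf h_k^\tau-\mathbf h_k^0$ in an $\ell_1$ ball that contains $\nabla f_k(\mathbf v^\tau)-\nabla f_k(\mathbf v^0)$. The scaling thus at most doubles the error, which is then at most $680\omega$ in expectation. Using (2) and $\|\boldsymbol\lambda\|_1\le1$, we obtain

$$
\mathbb EE_t\le170\omega,\qquad \mathbb EX_t\le1020\omega+\delta(\theta^*)\mu T_E. \tag{4}
$$

The remaining estimates hold on every sample path. For a sign vector $\mathbf s$, let

$$
\operatorname{err}(\mathbf s,\mathbf c)=\sum_{i:\,[\mathbf s]_i[\mathbf c]_i<0}|[\mathbf c]_i| .
$$

Then $\langle\mathbf c,\mathbf s\rangle=\|\mathbf c\|_1-2\operatorname{err}(\mathbf s,\mathbf c)$ and $\operatorname{err}(\operatorname{sgn}\mathbf y,\mathbf c)\le\|\mathbf y-\mathbf c\|_1$.

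**Lemma 2.** *If $\mathbf c$ is plausible for $V$ at step $\tau$, then $\operatorname{err}(\mathbf s_V^\tau,\mathbf c)\le\|\mathbf c\|_1/16$.*

*Proof:* The vote is $\operatorname{sgn}\mathbf y$ for some plausible $\mathbf y$. We claim that

$$
\|\mathbf y-\mathbf c\|_1<\frac{\|\mathbf y\|_1+\|\mathbf c\|_1}{64}+\alpha\mu T_E. \tag{5}
$$

Suppose not, and let $\mathbf u=\operatorname{sgn}(\mathbf y-\mathbf c)$. The sets $V^\tau[\mathbf y]$ and $V^\tau[\mathbf c]$ are nonempty. For $\theta$ in the first and $\theta'$ in the second,

$$
\langle\mathbf u,\mathbf p_\theta^\tau-\mathbf p_{\theta'}^\tau\rangle\ge\alpha\mu T_E>0 .
$$

In particular $\mathbf v^\tau\ne\mathbf v^0$, since otherwise all forecasts equal $\mathbf c^0$.

Let $D=\|\mathbf v^\tau-\mathbf v^0\|_\infty\le\mu T_E$ and $\gamma_k=\langle\mathbf u,\mathbf a_k^\tau\rangle/D\in[-L,L]$. On the test $z=(\mathbf v^0,\mathbf v^\tau,\mathbf u,\boldsymbol\gamma)$, every model has value $\theta(z)=\langle\mathbf u,\mathbf p_\theta^\tau-\mathbf c^0\rangle/D$. Hence $z$ separates the two sets by a gap of at least $\alpha$. Both sets have dimension $\mathrm{fat}_\alpha(V)$, so $\mathrm{fat}_\alpha(V)\ge\mathrm{fat}_\alpha(V)+1$. This contradiction proves (5).

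Now substitute $\alpha\mu T_E\le\|\mathbf c\|_1/64$ and $\|\mathbf y\|_1\le\|\mathbf c\|_1+\|\mathbf y-\mathbf c\|_1$ into (5). This gives $\|\mathbf y-\mathbf c\|_1\le3\|\mathbf c\|_1/63\le\|\mathbf c\|_1/16$. ∎

**Lemma 3.** *Let $n=\mathrm{fat}_\alpha(\Theta)$, and let $\mathcal R$ be the set of rejected epochs. Then*

$$
|\mathcal R|\le64n+64\sum_{t\in\mathcal R}\xi_t,\qquad \xi_t=\min\Big\{1,\frac{64(\alpha\mu T_E+X_t)}{G_t}\Big\}.
$$

*Proof:* Let $Z$ be the total power of the voters. Let $S$ be the total weight of the voters that contain $\theta^*$. Always $S\le Z$, and initially $S=1$ and $Z=2^n$. Both change only on rejection.

Consider a rejected epoch, and let $\pi_V$ denote a voter's share of $Z$. Since $P_t<G_t/2$, the average of $\operatorname{err}(\mathbf s^\tau,\mathbf c^\tau)$ over $\tau$ exceeds $G_t/4$. Whenever the majority is wrong in a coordinate, at least half of the power is wrong there. Therefore

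$$
\frac1{T_EG_t}\sum_{\tau,V}\pi_V\operatorname{err}(\mathbf s_V^\tau,\mathbf c^\tau)>\frac18. \tag{6}
$$

Every pair $(V,\tau)$ falls into at least one of three cases.

- The vector $\mathbf c^\tau$ is plausible for $V$. By Lemma 2, these pairs contribute at most $1/16$ to (6).
- We have $\|\mathbf c^\tau\|_1<64\alpha\mu T_E$. These steps have $\nu$-mass at most $\xi_t$, so they contribute at most $\xi_t$.
- We have $\mathrm{fat}_\alpha(V^\tau[\mathbf c^\tau])<\mathrm{fat}_\alpha(V)$. These pairs contribute at most their total mass $\beta=\sum\pi_V\nu_\tau$.

Thus $\beta\ge1/16-\xi_t$. Splitting a voter preserves its total weight before deletion, and each drop in dimension at least halves the power of the corresponding part. The new total power is therefore at most

$$
Z(1-\beta/4)\le Z\exp(-1/64+\xi_t/4).
$$

A voter containing $\theta^*$ loses it in $V^\tau[\mathbf c^\tau]$ only if $\|\mathbf c^\tau\|_1<64\|\mathbf p_{\theta^*}^\tau-\mathbf c^\tau\|_1$. These steps also have $\nu$-mass at most $\xi_t$. The new value of $S$ is thus at least $S(1-\xi_t/2)\ge S2^{-\xi_t}$.

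Taking logarithms in the final inequality $S\le Z$ gives

$$
\frac{|\mathcal R|}{64}\le n\ln2+\Big(\ln2+\frac14\Big)\sum_{t\in\mathcal R}\xi_t .
$$

Since $\ln2+1/4<1$, the lemma follows. ∎

We now complete the proof. In an accepted epoch, summing the smoothness inequality along the path gives

$$
\mathcal F(\mathbf w^{(t+1)})\le\mathcal F(\mathbf w^{(t)})-\mu T_E\big(G_t/2-E_t-L\mu/2\big).
$$

Rejected epochs leave the model unchanged. By A1,

$$
\sum_{t\notin\mathcal R}G_t\le\frac{2\Delta}{\mu T_E}+\sum_t(2E_t+L\mu). \tag{7}
$$

Let $G_*$ be the $\lceil R/256\rceil$-th smallest value of $G_t$, and suppose first that $G_*>0$. We count the accepted epochs directly and the rejected ones by Lemma 3. Fewer than $R/256$ epochs have $G_t<G_*$, and each contributes at most $64$ to this count. Hence

$$
R\le64n+\frac R4+\frac1{G_*}\Big[\sum_{t\notin\mathcal R}G_t+4096\sum_t(\alpha\mu T_E+X_t)\Big].
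$$

The condition on $T_G$ gives $64n\le R/4$. With (7), we obtain

$$
G_*\le\frac{4\Delta}{\mu RT_E}+2L\mu+8192\,\alpha\mu T_E+\frac1R\sum_t(4E_t+8192X_t).
$$

This inequality also holds when $G_*=0$.

Averaged over the final random selection, $\|\nabla\mathcal F(\hat{\mathbf w})\|_1$ is at most $G_*+\frac{256}R\sum_tE_t$. We take expectations, apply (4) and $R\ge T_G/6$, and take the infimum over $\theta^*$. This proves (3). ∎

## Appendix B: Proofs of the Corollaries

*Corollary 1.* Fix $\alpha$ with $h(\alpha)<\infty$, and choose

$$
T_G=\Big\lceil4+768h(\alpha)+\frac{16C^2(\alpha+\delta)\Delta}{\epsilon^2}\Big\rceil,\qquad T_E=\Big\lceil\frac{16C^2K}{T_G}\Big\rceil,
$$

$$
\mu=\frac{4C\Delta}{\epsilon T_GT_E},\qquad B=1+\Big\lceil\frac{16C^2\sigma^2d^2}{\epsilon^2}\Big\rceil .
$$

Each of the four terms of (3) is then at most $\epsilon/4$, and $T_GT_E\le16C^2K+T_G$. If the second entry attains the minimum in $T^\star(h)$, take a nearly optimal $\alpha$. Otherwise make the same choices for the trivial class with $\alpha=L$. In both cases $T_G=O(T^\star(h))=O(K)$. ∎

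*Corollary 2.* Part 1 follows from $h=0$.

By induction, a class with $\mathrm{fat}_\alpha\ge n$ contains $2^n$ models, any two of which differ by at least $\alpha$ on some test. On any test, two models differ by at most $L\|\boldsymbol\lambda-\boldsymbol\lambda'\|_1+\operatorname{Lip}(\nabla(\phi-\phi'))$. In part 2, packing the cube therefore gives $\mathrm{fat}_\alpha\le r\log_2(1+AL/\alpha)$. Take $\alpha=L/K$.

For part 3, let $r'=\min\{r,M\}$. Let $\Theta$ consist of all probability vectors $\boldsymbol\lambda$ with at most $r'$ nonzero entries, with $\phi=0$. The mixing vectors lie in an affine space of dimension $r-1$, so Carathéodory's theorem gives $\delta=0$. Packing separately on each support gives $2^{\mathrm{fat}_\alpha}\le M^{r'}(1+r'L/\alpha)^{r'}$. Again take $\alpha=L/K$.

For the first claim of part 4, take $\alpha=LK^{-1/(p+1)}$. For the second, $\limsup_{\epsilon\to0}\epsilon^2T^\star(h)\le\alpha\Delta$ for every $\alpha>0$. ∎

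## Appendix C: Proof of Theorem 2

### A. The Chain

Let $m\le4T_GT_E$. Draw independent *keys* $\boldsymbol\kappa_1,\dots,\boldsymbol\kappa_m$ uniformly from $\{\pm b^{-1/2}\}^b$. For $\mathbf x=(\mathbf x_1,\dots,\mathbf x_m)$ with $\mathbf x_j\in\mathbb R^b$, put

$$
n_j=\sqrt{1+\|\mathbf x_j\|_2^2},\qquad\bar{\mathbf x}_j=\mathbf x_j/n_j,\qquad y_j=\langle\boldsymbol\kappa_j,\bar{\mathbf x}_j\rangle,\qquad y_0=1.
$$

Fix a smooth nondecreasing function $\Psi$ that equals $0$ on $(-\infty,1/4]$ and $1$ on $[1/2,\infty)$. For $\boldsymbol\beta\in[0,3]^m$, define the *links* and the chain by

$$
\psi_j=-\Psi(y_{j-1})(1+y_j),\qquad g_{\boldsymbol\beta}=\sum_{j=1}^m\beta_j\psi_j+\frac{\|\mathbf x\|_2^2}{8}.
$$

We write $g$ for the chain with all $\beta_j=1$.

**Lemma 4.** *For an absolute constant $C_0$, we have $\|\nabla\psi_j\|_2\le C_0$ and $\|\nabla^2g_{\boldsymbol\beta}\|_{\rm op}\le C_0$. Moreover, $g(\mathbf 0)-\inf g\le2m$, and $\|\nabla g\|_2\ge1/6$ whenever $y_m<1/2$.*

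*Proof:* Each $y_j$, and hence each link, has gradient and Hessian bounded by absolute constants. Links of equal parity involve disjoint blocks, which gives the Hessian bound. The gap bound follows from $-2\le\psi_j\le0$.

Let $j$ be the first index with $y_j<1/2$, so that $\Psi(y_{j-1})=1$. Dropping the subscript $j$, block $j$ of $\nabla g$ equals

$$
-\frac An(\boldsymbol\kappa-y\bar{\mathbf x})+\frac n4\bar{\mathbf x}.
$$

Here $A=1+\Psi'(y_j)(1+y_{j+1})\ge1$ if $j<m$, and $A=1$ if $j=m$. There are three cases.

- If $\|\mathbf x_j\|_2\le1$, then $n\le\sqrt2$ and $y^2\le1/2$. The inner product with $-\boldsymbol\kappa$ is $A(1-y^2)/n-ny/4\ge\sqrt2/8$.
- If $\|\mathbf x_j\|_2>1$ and $y\le0$, the component along $\bar{\mathbf x}$ is at least $\|\mathbf x_j\|_2/4>1/4$.
- If $\|\mathbf x_j\|_2>1$ and $0<y<1/2$, the component orthogonal to $\boldsymbol\kappa$ has norm $(Ay/n+n/4)\sqrt{\|\bar{\mathbf x}\|_2^2-y^2}\ge\sqrt2/8$.

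Each of these bounds exceeds $1/6$. ∎

### B. Transfer to Sign Geometry

There is a list of $d=O((mb)^2)$ vectors in $\{\pm1\}^{mb}$ such that a uniformly chosen member has four-wise independent uniform entries [24]. Let $U$ have these vectors, divided by $d$, as its rows.

The inner product of a random member with $\mathbf x$ has second moment $\|\mathbf x\|_2^2$ and fourth moment at most $3\|\mathbf x\|_2^4$. Hölder's inequality and duality give

$$
\|\mathbf x\|_2/\sqrt3\le\|U\mathbf x\|_1\le\|\mathbf x\|_2,\qquad\|U^\top\mathbf w\|_2\le\|\mathbf w\|_\infty .
$$

For $\Lambda\in(0,L]$, set $\Gamma=\sqrt{\Lambda\Delta/(2C_0m)}$ and

$$
F_{\boldsymbol\beta}(\mathbf w)=\frac{\Delta}{2m}\,g_{\boldsymbol\beta}\Big(\frac{2m\Gamma}{\Delta}U^\top\mathbf w\Big).
$$

Then $\nabla F_{\boldsymbol\beta}=\Gamma U\nabla g_{\boldsymbol\beta}$ and $\operatorname{Lip}(\nabla F_{\boldsymbol\beta})\le\Lambda$. The global objective is $\mathcal F=F_{\mathbf 1}$, with $\mathbf w^{(0)}=\mathbf 0$. By Lemma 4, it satisfies A1, and

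$$
y_m<1/2\quad\Longrightarrow\quad\|\nabla\mathcal F\|_1\ge\Gamma/11. \tag{8}
$$

All devices have equal weight. Split the clusters into two groups of sizes $\lceil Q/2\rceil$ and $\lfloor Q/2\rfloor$. The first group *owns* the odd indices, and the second owns the even ones. Let $\beta_j^q$ be $Q$ divided by the size of the group of $q$ if $q$ owns $j$, and $0$ otherwise. Then $\boldsymbol\beta^q\in[0,3]^m$, and the functions $F_{\boldsymbol\beta^q}$ average to $\mathcal F$.

### C. Hiding the Keys

We assign each query a *level* $\ell$, independently of the keys. In the *censored run*, a query of level $\ell$ is answered with all links of index above $\ell+1$ deleted. The answer depends only on the first $\ell+1$ keys, and it depends on $\boldsymbol\kappa_{\ell+1}$ only through $\psi_{\ell+1}$.

Call the levels *valid* if two conditions hold in the censored run, for every value of the protocol's random seed. First, each query of level $\ell$ depends only on the first $\ell$ keys. Second, the output depends only on the first $m-1$ keys.

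If a point is independent of $\boldsymbol\kappa_j$, Hoeffding's inequality gives $\Pr\{y_j>1/4\}\le e^{-b/32}$. For valid levels, we take a union bound over at most $(QMT_GT_E+1)m\le8QMT_G^2T_E^2$ events. With probability at least $3/4$, every censored query has $y_j\le1/4$ for all $j$ above its level, and the output has $y_m\le1/4$.

On this event all deleted links have zero gradient, so the true and censored runs coincide by induction. By (8), valid levels imply

$$
\mathbb E\|\nabla\mathcal F(\hat{\mathbf w})\|_1\ge\frac3{44}\sqrt{\frac{\Lambda\Delta}{2C_0m}}. \tag{9}
$$

### D. The Four Bounds

*Part (a).* Every device holds $\mathcal F$ and returns exact gradients. The trivial model has residual $0$. Take $\Lambda=L$ and $m=T_GT_E+1$. Giving level $i-1$ to the queries of the $i$th step is valid, and (9) applies.

*Parts (b) and (c).* Every device of cluster $q$ holds $F_{\boldsymbol\beta^q}$ and returns exact gradients. Take $m=T_G+1$. In round $t=1,\dots,T_G$, a cluster has level $t$ if it owns $t$, and level $t-1$ otherwise.

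A cluster of level $\ell$ then never owns $\ell+1$, so its answers depend only on the first $\ell$ keys. Answers from earlier rounds depend only on the first $t-1$ keys. The levels are therefore valid.

For (b), we may assume $\delta>0$ and take $\Lambda=\delta/2$. The trivial model has residual at most $2\Lambda=\delta$, and (9) gives the claim.

For (c), take $\Lambda=\alpha/5$. For each of the $2^{mb}$ tuples of keys, let $\Theta_q$ contain the model with uniform $\boldsymbol\lambda$ and $\phi=F_{\mathbf 1}-F_{\boldsymbol\beta^q}$. This class does not depend on the keys actually drawn, and it contains a model with residual $0$. For $\alpha'\le\alpha$,

$$
\mathrm{fat}_{\alpha'}(\Theta_q)\le mb\le2bT_G\le h(\alpha').
$$

For $\alpha'>\alpha$, the dimension is $0$, because two models differ on any test by at most $4\Lambda<\alpha$. Again (9) gives the claim.

*Part (d).* Take $\Lambda=L$. In cluster $q$, the first device holds $\mathcal F$, and all others hold $F_{\boldsymbol\beta^q}$ with exact gradients. The global objective is still $\mathcal F$. The class consists of the single model that puts all weight on the first device and has $\phi=0$. Its residual is $0$.

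The first device has a noisy oracle. Let $j^*=\max\{j\ge0:y_j>1/4\}$. If $j^*<m$, each sample multiplies the contribution of $\nabla\psi_{j^*+1}$ by $\chi/p_0$, where $\chi$ is a fresh Bernoulli variable with mean $p_0$. This estimate is unbiased.

A link involves at most $2b$ variables, so every entry of $U\nabla\psi_j$ is at most $C_0\sqrt{2b}/d$ in absolute value. The coordinate variance is thus at most $2C_0^2b\Gamma^2(1-p_0)/(p_0d^2)$. Hence A3 holds with $\sigma d=\bar\sigma$ for

$$
p_0=\min\{1,\ C_0bL\Delta/(m\bar\sigma^2)\}.
$$

In the censored run, $j^*$ is computed among the indices up to $\ell$. On the event of Subsection C, this agrees with its true value. A censored sample with $\chi=0$ does not involve $\psi_{\ell+1}$: either $j^*=\ell$ and the link is multiplied by zero, or $y_\ell\le1/4$ and its gradient vanishes.

We draw all variables $\chi$ in advance and define the levels from them, starting at $0$:

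- At the start of a round, each cluster takes the largest level reached so far. It adds one if it owns the next index.
- After any step in which one of its $B$ variables equals $1$, the cluster's level rises by two.

A cluster of level $\ell$ again never owns $\ell+1$. By induction, everything it has seen depends only on the first $\ell$ keys. The levels are thus valid whenever the final maximum level $\ell_{\max}$ is below $m$.

Let $H_{tq}$ count the steps of round $t$ after which the level of cluster $q$ rises. Then

$$
\ell_{\max}\le T_G+2\sum_t\max_qH_{tq}\le3T_GT_E .
$$

Since $\mathbb Ee^{H_{tq}}\le e^{2p_0BT_E}$, Jensen's inequality gives $\mathbb E\max_qH_{tq}\le\ln Q+2p_0BT_E$. Therefore

$$
\mathbb E\ell_{\max}\le4T_G\ln Q+\frac{4C_0bL\Delta BT_GT_E}{m\bar\sigma^2}.
$$

Choose $m=\min\{m_0,4T_GT_E\}$, where

$$
m_0=\Big\lceil16T_G\ln Q+\frac{4\sqrt{C_0bL\Delta BT_GT_E}}{\bar\sigma}\Big\rceil .
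$$

If $m=4T_GT_E$, then $\ell_{\max}<m$ always. Otherwise $\mathbb E\ell_{\max}\le m/2$, and Markov's inequality gives $\ell_{\max}<m$ with probability at least $1/2$.

We condition on the variables $\chi$, which are independent of the keys, and apply (9). The expected error is $\Omega(\sqrt{L\Delta/m_0})$, which proves (d). ∎
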